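\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\bz}{{\mathbf 0}}
\newcommand{\bw}{{\boldsymbol\omega}}
\newcommand{\W}{{\boldsymbol\Omega}}
\newcommand{\pr}{\mathbb P}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{From Matrix Constraints to One Slack Vector:\\ Shorter Proofs for Confidence Regions in Label Shift}
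\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under label shift, the importance weights solve a linear system whose entries are known only up to confidence intervals. The main theorem of Li, Han and Ma (2026) describes the weights compatible with these intervals by explicit linear inequalities. We prove it in a few lines by measuring the system from one corner of the confidence box. The inequalities then say that a single slack vector lies between zero and a vector of widths, and the only fact needed is that a number between $0$ and $v$ is a fraction of $v$. The argument streamlines the classical proof of the Oettli--Prager theorem: it reaches the same witness in fewer steps. The slack vector also gives a short proof of the diameter bounds of Li, Han and Ma. That proof inverts no perturbed matrix, covers every monotone norm, and improves the bound in the maximum norm.
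\end{abstract}

\section{Introduction}

A classifier is often used on a population whose class frequencies differ from those of its training data. If the features within each class keep their distribution, the change is called label shift, and it is corrected by weighting each class by the ratio of its two frequencies. These importance weights solve a linear system involving the confusion matrix \cite{lipton}. The system is estimated from data, so its sampling error has to be passed on to the weights.

Si et al.\ \cite{si} did this in finite samples by running Gaussian elimination on confidence intervals. Li, Han and Ma \cite{lhm} then showed that the weights compatible with the intervals form an explicit polyhedron. This is their main result, Theorem~3.2. It is what lets linear programming return intervals no wider than those of Gaussian elimination. Their proof treats two cases in each row. In the harder case it switches the entries from one endpoint to the other in turn, locates the index at which a partial sum crosses a threshold, and solves for the entry at that index.

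As they note, the statement is the nonnegative case of the Oettli--Prager theorem \cite{op}, and that theorem has shorter proofs. The simplest ones known to us use either midpoints, radii and one multiplier per row \cite{rohn06,higham}, or the exact range of an interval matrix applied to a vector \cite{beeck,neumaier}. We take these as the benchmark and compare them with ours in Appendix~\ref{app:related}.

We keep the row multipliers, which are a classical idea, and move the origin from the center of the confidence box to a corner. The paper offers the following.
\begin{itemize}[leftmargin=.65cm]
\item Short proof of the characterization: We prove the full theorem with one substitution and one rescaling of rows. There is no search over entries, and there are no absolute values, sign matrices or lemmas on interval arithmetic. Relative to the midpoint proof, the saving is in the number of steps, and we claim no new construction.
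\item Short proof of the diameter bounds: We derive Theorem~3.5 of \cite{lhm} from the slack inequality alone, without the resolvent identity or the estimate for perturbed inverses used there.
\item Sharper conclusion: The diameter bound holds in every monotone norm. In the maximum norm it improves by a factor $1-\rho$, where $\rho<1$ is the quantity in the hypothesis of that theorem.
\end{itemize}

\section{Problem setting and our goal}\label{sec:setting}

This section fixes the notation, which mostly follows \cite{lhm}, and defines the set to be described.

\paragraph{Notation.} Write $[K]=\{1,\dots,K\}$. Inequalities, absolute values and maxima of vectors and matrices are taken entry by entry. A norm on $\mathbb R^K$ is \emph{monotone} if $|\mathbf u|\le|\mathbf v|$ implies $\|\mathbf u\|\le\|\mathbf v\|$. Every $\ell_p$ norm is monotone. Matrices carry the induced operator norm, and the empty set has diameter zero.

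\paragraph{The linear system for the weights.} Let $P$ and $Q$ be the source and target laws of $(X,Y)$, where $Y\in[K]$ and each class has positive probability under $P$. Label shift means that the law of $X$ given $Y$ is the same under both. For a fixed classifier $g$ with values in $[K]$, set
\[
C^*_{ij}=P\{g(X)=i,\ Y=j\},\qquad q^*_i=Q\{g(X)=i\},\qquad \omega^*_j=\frac{Q(Y=j)}{P(Y=j)}.
\]
Then $\sum_jC^*_{ij}\omega^*_j=\sum_jP\{g(X)=i\mid Y=j\}\,Q(Y=j)=q_i^*$, so $\bC^*\bw^*=\bq^*$.

\paragraph{Our goal: remove the quantifier.} The data supply endpoints $\ul\bC\le\ol\bC$ for $\bC^*$ and $\ul\bq\le\ol\bq$ for $\bq^*$. Call a pair $(\bC,\bq)$ \emph{admissible} if $\ul\bC\le\bC\le\ol\bC$ and $\ul\bq\le\bq\le\ol\bq$. We want to describe
\[
\W\equiv\{\bw\ge\bz:\ \bC\bw=\bq\text{ for some admissible }(\bC,\bq)\}
\]
in terms of the endpoints only, by as direct an argument as possible.

\section{Finite-sample confidence regions from one slack vector}

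\subsection{Preparation: widths and slack}

For $\bw\ge\bz$, the residual $\bq-\bC\bw$ is largest at the corner $(\ul\bC,\ol\bq)$, so we measure everything from there. Define the widths and the slack by
\[
\bD=\ol\bC-\ul\bC,\qquad \bd=\ol\bq-\ul\bq,\qquad \bs=\ol\bq-\ul\bC\bw .
\]
Since $\bD\bw+\bd-\bs=\ol\bC\bw-\ul\bq$, the two constraints $\ul\bC\bw\le\ol\bq$ and $\ol\bC\bw\ge\ul\bq$ say exactly that
\begin{equation}\label{eq:slack}
\bz\le\bs\le\bD\bw+\bd .
\end{equation}

\subsection{Characterization: a fraction of the width in each row}

In \eqref{eq:slack}, $\bs$ is the gap to be closed, and $\bD\bw+\bd$ is the amount closed by using every interval in full. Each row can therefore close its gap by using a suitable fraction of its widths. This gives the main theorem, which is proved in Appendix~\ref{app:main}.

\begin{theorem}[{\cite[Theorem~3.2]{lhm}}]\label{thm:main}
For any real endpoints $\ul\bC\le\ol\bC$ and $\ul\bq\le\ol\bq$,
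\[
\W=\{\bw:\ \ol\bC\bw\ge\ul\bq,\ \ \ul\bC\bw\le\ol\bq,\ \ \bw\ge\bz\}.
\]
Consequently $\W$ is convex.
\end{theorem}

\begin{remark}[The one fact used]\label{rem:fact}
Apart from rearranging and adding inequalities, the proof uses only this: if $0\le u\le v$, then $u=tv$ for some $t\in[0,1]$. (Take $t=u/v$, or $t=0$ if $v=0$.) Every proof must establish at least this much, since it is the case $K=1$, $[\ul C,\ol C]=[0,1]$, $\ul q=\ol q=u$, $\omega=v$ of the theorem. Zero weights, intervals of length zero and singular matrices need no further treatment.
\end{remark}

Let $\W_{\rm LP}$ be the smallest closed axis-parallel box containing $\W$. It may be unbounded, and it is empty if $\W$ is. Its endpoints are the infima and suprema of the coordinates over $\W$, so by Theorem~\ref{thm:main} they are the values of $2K$ linear programs. We record the statistical consequence drawn in \cite{lhm}, whose proof is unchanged and is recalled in Appendix~\ref{app:cor}.

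\begin{corollary}\label{cor:cover}
Suppose that the probabilities with which the $K^2+K$ intervals miss their targets sum to at most $\delta$. Then $\pr(\bw^*\in\W)\ge1-\delta$. Moreover, $\W\subset\W_{\rm LP}\subset\mathcal B$ for every closed axis-parallel box $\mathcal B$ that contains the nonnegative solutions of all admissible systems.
\end{corollary}

Interval Gaussian elimination \cite{si}, when it succeeds, is one way of producing such a box $\mathcal B$.

\subsection{Analysis: diameter from the slack inequality}

If two weight vectors $\bw,\bw'$ have slacks $\bs,\bs'$, then $\ul\bC(\bw-\bw')=\bs'-\bs$. Thus \eqref{eq:slack} controls their distance through the single matrix $\ul\bC$, and the admissible systems that they solve play no role. The resulting bound is proved in Appendix~\ref{app:diam}.

\begin{theorem}\label{thm:diam}
Fix a monotone norm. Let $\ul\bq\ge\bz$, let $\ul\bC$ be invertible, and put $a=\|\ul\bC^{-1}\|$ and $\rho=a\|\bD\|$. If $\rho<1$, then
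\begin{equation}\label{eq:diam}
\diam(\W)\le\frac{a^2\|\bD\|\,\|\ol\bq\|}{(1-\rho)^2}+\frac{a\|\bd\|}{1-\rho}.
\end{equation}
For the norm $\|\cdot\|_\infty$, the right-hand side may be multiplied by $1-\rho$.
\end{theorem}

\begin{remark}
For $\|\cdot\|_\infty$ and $\|\cdot\|_2$, inequality \eqref{eq:diam} is Theorem~3.5 of \cite{lhm}. The condition $\ul\bq\ge\bz$ belongs to the setting there, since the confidence intervals lie in $[0,1]$. The proof in \cite{lhm} also relies on it, when it bounds $\|\bq\|$ by $\|\ol\bq\|$ for admissible $\bq$.
\end{remark}

\section{Discussion}

Both the description of the confidence region and the bounds on its size follow from the one inequality \eqref{eq:slack}. Rescaling its rows gives an admissible system, and comparing it at two points gives the diameter. The region is the same as in \cite{lhm}, so the prediction sets built from it there are unaffected.

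The main limitation is that Theorem~\ref{thm:main} already had short classical proofs. Ours is much shorter than the proof in \cite{lhm}, but its advantage over the midpoint proof is modest. The two are related by a change of variables, and a reader who identifies proofs related in this way will regard ours as a stripped-down form of the classical one. We did not find a shorter proof based on a different idea. Like \cite{lhm}, we also need the rows to vary independently, which excludes simplex constraints on $(\bC,\bq)$.

\begin{thebibliography}{10}

\bibitem{beeck}
H.~Beeck.
\newblock \"Uber Struktur und Absch\"atzungen der L\"osungsmenge von linearen Gleichungssystemen mit Intervallkoeffizienten.
\newblock \emph{Computing}, 10:231--244, 1972.

\bibitem{higham}
N.~J. Higham.
\newblock \emph{Accuracy and Stability of Numerical Algorithms}, second edition, Chapter~7.
\newblock SIAM, 2002.

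\bibitem{ls}
A.~V. Lakeyev and I.~A. Sharaya.
\newblock Quantifier-free description of the solutions set of the generalized interval-quantifier system of linear equations (in Russian).
\newblock arXiv:1809.01184, 2018.

\bibitem{lhm}
M.~Li, K.~Han, and Y.~Ma.
\newblock From matrix inversion to constraints: Provably tighter confidence regions for importance weights in label shift.
\newblock arXiv:2609.14802, 2026.

\bibitem{lipton}
Z.~Lipton, Y.-X. Wang, and A.~Smola.
\newblock Detecting and correcting for label shift with black box predictors.
\newblock In \emph{International Conference on Machine Learning}, pages 3122--3130, 2018.

\bibitem{neumaier}
A.~Neumaier.
\newblock \emph{Interval Methods for Systems of Equations}, Chapter~3.
\newblock Cambridge University Press, 1990.

\bibitem{op}
W.~Oettli and W.~Prager.
\newblock Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides.
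\newblock \emph{Numerische Mathematik}, 6:405--409, 1964.

\bibitem{rohn05}
J.~Rohn.
\newblock A normal form supplement to the Oettli--Prager theorem.
\newblock \emph{Reliable Computing}, 11, 2005. doi:10.1007/s11155-005-5941-9.

\bibitem{rohn06}
J.~Rohn.
\newblock Solvability of systems of interval linear equations and inequalities.
\newblock In \emph{Linear Optimization Problems with Inexact Data}, pages 35--77. Springer, 2006.

\bibitem{si}
W.~Si, S.~Park, I.~Lee, E.~Dobriban, and O.~Bastani.
\newblock PAC prediction sets under label shift.
\newblock arXiv:2310.12964, 2023.

\end{thebibliography}

\appendix

\section{Comparison with earlier proofs}\label{app:related}

\paragraph{Switching entries one at a time.}
The proof in \cite{lhm} builds a system in which each equation has at most one coefficient strictly inside its interval. A normal form of this kind was obtained earlier by Rohn \cite{rohn05}. Theorem~\ref{thm:main} does not ask for this structure. Moving all entries of a row together makes the partial sums and the crossing index unnecessary.

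\paragraph{Midpoints and radii.}
This is the closest earlier argument \cite{op,rohn06,higham}. With midpoints $\bC_c$ and $\bq_c$, it shows that $\bw$ solves an admissible system if and only if
\[
|\bC_c\bw-\bq_c|\le\tfrac12(\bD|\bw|+\bd).
\]
Necessity follows from the triangle inequality. For sufficiency, one writes $\bC_c\bw-\bq_c=\frac12\mathbf Y(\bD|\bw|+\bd)$, where $\mathbf Y$ is diagonal with entries in $[-1,1]$. One then takes $\bC=\bC_c-\frac12\mathbf Y\bD\mathbf Z$ and $\bq=\bq_c+\frac12\mathbf Y\bd$, where $\mathbf Z$ is the diagonal matrix of signs of $\bw$. Theorem~\ref{thm:main} follows on restricting to $\bw\ge\bz$, splitting the absolute value and returning to endpoints. Our witness is this one, with $\mathbf Z=\mathbf I$ and $\bT=(\mathbf I-\mathbf Y)/2$. Multipliers between zero and the identity also appear, in midpoint form, in the extension to ordered vector spaces in \cite{ls}.

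\paragraph{Interval arithmetic.}
The route of \cite{beeck,neumaier} first shows that $\{\bC\bw:\ul\bC\le\bC\le\ol\bC\}$ is the whole box $[\ul\bC\bw,\ol\bC\bw]$, and then tests whether this box meets $[\ul\bq,\ol\bq]$. It is very brief if the first step is quoted. That step, however, is Theorem~\ref{thm:main} in the case $\ul\bq=\ol\bq$ and needs its own proof. Moving $\bC$ and $\bq$ together does both steps at once.

\begin{center}
\begin{tabular}{@{}lp{0.68\linewidth}@{}}
\toprule
Proof & Steps in a self-contained derivation of Theorem~\ref{thm:main}\\
\midrule
Li, Han and Ma & two cases per row; $K+1$ partial sums; crossing index; positivity of the weight at that index; formula and range check for that entry\\
Midpoints and radii & shift to the center; triangle inequality; sign matrix; row multipliers; splitting the absolute value and returning to endpoints\\
Interval arithmetic & exact range of a sum of $K$ scaled intervals; assembling the rows; criterion for two boxes to meet\\
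This paper & shift to a corner; row multipliers\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Diameter bounds.}
The proof in \cite{lhm} writes two points of $\W$ as $\mathbf A^{-1}\bq$ and $\mathbf B^{-1}\bq'$, expands $\mathbf A^{-1}-\mathbf B^{-1}$, and bounds the inverses of all admissible matrices. We replace these steps by \eqref{eq:slack}. The device of absorbing a term $\rho\|\cdot\|$ into the left-hand side is standard in the perturbation theory of linear systems \cite{higham}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $\bw\ge\bz$. The admissible pairs are $(\bC,\bq)=(\ul\bC+\bE,\ \ol\bq-\be)$ with $\bz\le\bE\le\bD$ and $\bz\le\be\le\bd$, and for such a pair the equation $\bC\bw=\bq$ reads
\begin{equation}\label{eq:eq}
\bs=\bE\bw+\be .
\end{equation}
Since $\bw\ge\bz$, \eqref{eq:eq} implies $\bz\le\bs\le\bD\bw+\bd$, which is \eqref{eq:slack}. Conversely, \eqref{eq:slack} gives $\bs=\bT(\bD\bw+\bd)$ for some $\bT=\diag(t_1,\dots,t_K)$ with all $t_i\in[0,1]$, and this is \eqref{eq:eq} with $\bE=\bT\bD$ and $\be=\bT\bd$. So $\W$ is the stated intersection of convex sets.
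\end{proof}

\subsection{Proof of Corollary~\ref{cor:cover}}\label{app:cor}

\begin{proof}
The pair $(\bC^*,\bq^*)$ fails to be admissible only if some interval misses its target, which has probability at most $\delta$. When it is admissible, $\bC^*\bw^*=\bq^*$ and $\bw^*\ge\bz$ give $\bw^*\in\W$. A box $\mathcal B$ as in the statement contains $\W$, and hence contains the smallest closed box around $\W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diam}}\label{app:diam}

\begin{proof}
Every $\bw\in\W$ satisfies $\ul\bq-\bD\bw\le\ul\bC\bw\le\ol\bq$ by \eqref{eq:slack}. As $\ul\bq$, $\ol\bq$ and $\bD\bw$ are nonnegative, it follows that $|\ul\bC\bw|\le\ol\bq+\bD\bw$. Hence $\|\bw\|\le a\|\ul\bC\bw\|\le a\|\ol\bq\|+\rho\|\bw\|$, that is,
\[
\|\bw\|\le R\equiv\frac{a\|\ol\bq\|}{1-\rho}.
\]
Now let $\bw,\bw'\in\W$ have slacks $\bs,\bs'$. Both slacks are nonnegative, so $|\bs-\bs'|\le\max(\bs,\bs')$, and \eqref{eq:slack} gives
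\begin{equation}\label{eq:diff}
|\ul\bC(\bw-\bw')|=|\bs-\bs'|\ \le\ \max(\bD\bw,\bD\bw')+\bd\ \le\ \bD\bw+\bD|\bw-\bw'|+\bd .
\end{equation}
Taking norms and multiplying by $a$, we obtain
\[
\|\bw-\bw'\|\le\rho R+\rho\|\bw-\bw'\|+a\|\bd\|.
\]
Thus $\|\bw-\bw'\|\le(\rho R+a\|\bd\|)/(1-\rho)$, which is \eqref{eq:diam}.

In the maximum norm, $\|\max(\bD\bw,\bD\bw')\|_\infty\le\|\bD\|_\infty R$. The first inequality in \eqref{eq:diff} therefore already gives $\|\bw-\bw'\|_\infty\le\rho R+a\|\bd\|_\infty$, which is $1-\rho$ times the bound in \eqref{eq:diam}.
\end{proof}

\end{document}
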